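# Recovery of Sparse Signals from a Slightly Biased Mixture of Linear Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the query model for mixtures of sparse linear regressions, an oracle answers each designed feature vector with a noisy label from one of $L$ hidden linear models. Mazumdar and Pal (2020) gave an efficient algorithm for $L=2$ when a fair coin picks the model, and left larger $L$ open. We allow the selection probabilities to deviate from uniform by a small relative amount $\eta\ge0$, in any query-dependent way. For any fixed number of well-spread vectors, over a wide range of low signal-to-noise ratios, we determine the number of non-adaptive Gaussian queries needed, up to a constant factor. The matching algorithm runs in polynomial time and improves the earlier bound even under bias. The lower bound shows that any fixed positive bias changes the problem: the optimal error passes through a sequence of power laws, and the worst-case exponent of the noise rises from $4$ to $\sqrt{2L}+O(1)$.

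## 1 Introduction

Consider $L\ge2$ unknown vectors $\beta^1,\dots,\beta^L\in\mathbb R^n$. Given a query $x\in\mathbb R^n$, an oracle draws a hidden index $z\in[L]$ and returns the sample
$$y=\langle x,\beta^z\rangle+\zeta,\tag{1}$$
where $\zeta\sim\mathcal N(0,\sigma^2)$ is fresh noise. Let $w_j$ be the probability that $z=j$. We call the weights *admissible*, and the oracle *$\eta$-biased*, if
$$|Lw_j-1|\le\eta\quad\text{for all }j.$$
Subject to this, the weights may depend arbitrarily on the unknown vectors, the current query, and all earlier queries and samples. The case $\eta=0$ is the usual *fair* oracle. When questions are put to an anonymous group, $\eta>0$ says that the question may slightly affect who answers it.

Let $\beta_{(k)}$ keep the $k$ entries of $\beta$ that are largest in absolute value. Given a precision $\gamma>0$, we want estimates that satisfy, after reordering,
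$$\|\hat\beta^j-\beta^j\|_2\le \frac{c\,\|\beta^j-\beta^j_{(k)}\|_1}{\sqrt k}+\gamma\qquad(j\in[L]),\tag{2}$$
where $c$ is an absolute constant. The vectors are assumed to be *$(\Delta,K)$-spread*:
$$\frac{\Delta}{K}\|\lambda\|_2\le\Big\|\sum_j\lambda_j\beta^j\Big\|_2\le K\Delta\|\lambda\|_2\quad\text{whenever }\sum_j\lambda_j=0 .$$
For $L=2$ this only says that $\Delta$ is of the order of $\|\beta^1-\beta^2\|_2$. For larger $L$ it is an affine version of the non-degeneracy condition used by tensor methods.

Long queries make the noise negligible, so some normalization is needed. A *Gaussian design* is a non-adaptive random list of queries in which each query, taken on its own, is $\mathcal N(0,s^2I_n)$ for a possibly random scale $s$ with $\mathbb Es^{2L+2}\le\kappa$. The queries may depend on one another in any way, so repetitions, sums and differences are allowed.

We fix $L$, $K\ge2$ and $\kappa\ge(2L+1)!!$. Implied constants may depend on these three numbers. The parameters $k,\sigma,\Delta,\eta,\gamma$ are known, and we write
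$$\mathsf{SNR}=\frac{\Delta^2}{\sigma^2},\qquad \mathsf{NF}=\frac\gamma\sigma,\qquad d=k\log\frac{en}{k}.$$

### 1.1 Most Relevant Works

The query model was studied by Yin et al. [23] and Krishnamurthy et al. [15], whose results with noise require discrete-valued vectors. Mazumdar and Pal [18] removed that requirement. For $L=2$, $\eta=0$ and $\gamma$ below a constant multiple of the gap, they achieve (2) with
$$O\left(k\log n\log k\left\lceil\frac{\log k}{\log(\sqrt{\mathsf{SNR}}/\mathsf{NF})}\right\rceil\left\lceil\frac1{\mathsf{NF}^4\sqrt{\mathsf{SNR}}}+\frac1{\mathsf{NF}^2}\right\rceil\right)\tag{3}$$
queries. They repeat Gaussian vectors and their pairwise sums and differences. When $\mathsf{SNR}\le1$, their batch sizes can be fixed in advance without exceeding (3), which gives a Gaussian design.

Their work leaves three questions.

- How far is (3) from optimal?
- What happens with more than two vectors?
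- Their denoising step reads two means off a mean and a variance, which requires equal weights. What is the cost if the weights are only nearly equal?

### 1.2 Our Main Result

The bias enters through the quantity
$$R=\max\{1,\ \eta\Delta/\gamma\}.$$
For integers $1\le q\le L-1$ put
$$\nu_q=\begin{cases}R^{-(L-2)/q},&q\le L-3,\\ R^{-1}\log^{L-3}(eR),&q=L-2,\\ 1,&q=L-1,\end{cases}$$
and define
$$\Phi=\begin{cases}\min\{\mathsf{SNR}^{-1}+R,\ \mathsf{SNR}^{-2}\},&L=2,\\[4pt] \displaystyle\min_{1\le q\le L-1}\ \frac{1}{\nu_q\,\mathsf{SNR}^{q}},&L\ge3.\end{cases}$$

**Theorem 1 (Main Result).** *There are constants $\eta_0,k_0>0$ such that the following hold whenever $\mathsf{SNR}\le1$, $\gamma\le\Delta/60$ and $k_0\le k\le n$.*

*Upper bound. If $\eta\le\eta_0$, there is an algorithm with a Gaussian design of*
$$O\left(\Big(d+\frac1{\mathsf{SNR}}\Big)\frac{\Phi}{\mathsf{NF}^2}\right)$$
*queries that achieves (2) with probability at least $0.9$, for all $(\Delta,K)$-spread vectors and every $\eta$-biased oracle. Its running time is polynomial in $n$ and the number of queries.*

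*Lower bound. For any $\eta\in[0,1]$, every algorithm with a Gaussian design and this recovery guarantee makes $\Omega(d\,\Phi/\mathsf{NF}^2)$ queries. This holds even for exactly $k$-sparse vectors and oracles with no memory. For an arbitrary non-adaptive design whose entries satisfy $\mathbb E|x_i|^{2L+2}\le\kappa$, the bound holds with $k$ in place of $d$.*

Thus, for $\eta\le\eta_0$ and $1/d\le\mathsf{SNR}\le1$, the query complexity of Gaussian designs is
$$\Theta\big(k\log(en/k)\,\Phi/\mathsf{NF}^2\big).$$
For two vectors there are three regimes.

| Regime | Optimal number of queries |
|---|---|
| $R\le \mathsf{SNR}^{-1}$, including the fair oracle | $d\,\sigma^4/(\Delta^2\gamma^2)$ |
| $\mathsf{SNR}^{-1}\le R\le\mathsf{SNR}^{-2}$ | $d\,\eta\Delta\sigma^2/\gamma^3$ |
| $R\ge\mathsf{SNR}^{-2}$ | $d\,\sigma^6/(\Delta^4\gamma^2)$ |

All three improve on (3). For the fair oracle the gain is a factor $\sqrt{\mathsf{SNR}}/\mathsf{NF}^2$, together with logarithms. In the middle regime the best possible error after $N$ queries decays only as $N^{-1/3}$.

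For $L\ge3$, a fair oracle has $\Phi=1/\mathsf{SNR}$. Under bias, the minimizing $q$ grows as $\gamma$ decreases. While $R>1$ and a given $q\le L-2$ is optimal, the error decays as $N^{-q/(2q+L-2)}$, up to the logarithm in $\nu_{L-2}$. The first of these rates is $N^{-1/L}$. The rate $N^{-1/2}$ eventually returns, but with $\Phi=\mathsf{SNR}^{-(L-1)}$.

**Corollary 2.** *Fix $L\ge3$ and $\eta\le\eta_0$, and let $\mathsf{NF}\to0$ with $k\ge k_0$ and $d\ge\mathsf{NF}^{-2}$. The largest query complexity over $\Delta\in[60\gamma,\sigma]$ is $d\,(\sigma/\gamma)^{\rho+o(1)}$. If $\eta=0$ then $\rho=4$. If $\eta>0$ then*
$$\rho=2+\max_{0\le\lambda\le1}\min\Big\{2(L-1)\lambda,\ \min_{1\le q\le L-2}\Big(2q\lambda+\frac{(1-\lambda)(L-2)}q\Big)\Big\},$$
*and $\sqrt{2L-4}+2\le\rho\le\sqrt{2L-4}+4$.*

*Proof.* Substitute $\Delta/\sigma=\mathsf{NF}^\lambda$ in Theorem 1. For the lower estimate take $\lambda=1/2$ and use the AM–GM inequality. For the upper estimate take $q=\lceil\sqrt{(L-2)/2}\,\rceil$. ∎

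For example, five vectors have exponent $32/7$.

**Remark.** Adaptive queries remove the cost of the bias, and a signal-to-noise ratio above one removes it up to logarithms. Appendix C proves both statements.

### 1.3 Other Relevant Works

For two dense vectors with fair labels and independent Gaussian covariates, Chen, Yi and Caramanis [6] found the minimax rate up to logarithms. Kwon, Ho and Caramanis [17] showed that EM attains it. The first row of the table is the sparse analogue of their rate. Our contribution is the dependence on the bias, for every $L$.

Tensor methods recover any fixed number of non-degenerate components from three moments when the weights are constant [5, 22]. Later work in the query model addresses support recovery [7]. Weights that depend on the covariates appear in mixtures of experts [14], and rates are known for smooth gates [12] and softmax gates [19]. Our weights have no such structure and are never estimated. They resemble a Santha–Vazirani source [20].

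Several of our tools are borrowed. Composing a sketch with a dense problem is used in sparse phase retrieval [1, 13]. Moment matching and Hermite denoising are standard for Gaussian mixtures [9, 11, 21]. A polynomial that vanishes at every component underlies [6]. Farthest-first ordering is from [8].

### 1.4 Technical Contributions

For a fixed query, the sample is a Gaussian mixture with means $a_j=\langle x,\beta^j\rangle$. Samples therefore give unbiased estimates of $\sum_jw_jf(a_j)$ for any polynomial $f$, and each extra degree costs a factor $1/\mathsf{SNR}$. The unknown weights are harmless when $f$ is small at every $a_j$. For a typical query this takes degree $L$.

Some rare queries do better. Suppose that $L-1$ of the means lie within $\Delta R^{-1/q}$ of each other. Then a polynomial of degree $q+1$ suffices, with $q$ roots in the cluster and one at the remaining mean. Such queries have probability about $R^{-(L-2)/q}$. Balancing degree against rarity gives $\Phi$ and the exponent $\sqrt{2L}$. The useful queries are thus those whose answers nearly collide, whereas the analysis in [18] relies on collisions being rare.

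The lower bound must show that no other arrangement of the means is more informative, including clusters at many scales. We build an oracle that orders the means farthest-first and uses Lagrange interpolation to cancel as many moments as its bias permits. The probability that it stops at order $q$ reduces to one volume computation, which matches the algorithm, including the logarithm.

Sections 2.1–2.5 give the algorithm, and Sections 2.6–2.7 give the lower bound. Supporting proofs are in the appendices.

## 2 Main Results

We rescale so that $\sigma=1$, and write $\|\cdot\|$ for the Euclidean or operator norm.

### 2.1 Overview of Our Algorithm

- **(Sketch)** Draw $A\in\mathbb R^{m\times n}$ with independent $\mathcal N(0,1/m)$ entries, where $m=\Theta(d)$. Every query is $x=A^\top u$ with a fresh $u\sim\mathcal N(0,I_m)$. This is a Gaussian design with $s=\|u\|/\sqrt m$. Writing $p_j=A\beta^j$, the sample is $y=\langle u,p_z\rangle+\zeta$.
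- **(Initialization)** Estimate every $p_j$ to within a small constant times $\Delta$.
- **(Refinement)** Halve the error repeatedly, each time with a fresh batch of predetermined size.
- **(Decoding)** Recover each $\beta^j$ from the estimate of $p_j$ by basis pursuit.

If the constant in $m$ is large enough, then with probability $0.99$ the matrix $A$ has restricted isometry constant $\delta_{2k}\le0.4$ and preserves norms on the span of the $\beta^j$ to within a factor $2$ [2]. We condition on such an $A$. The $p_j$ are then $(\Delta,2K)$-spread.

Subtracting $\langle u,p\rangle$ from the samples translates all $p_j$ by $-p$. We use this freely for known vectors $p$.

### 2.2 Initial Estimates

**Lemma 1.** *For every constant $\tau>0$ there is $\eta_0>0$ such that, if $\eta\le\eta_0$, then $O(m\Delta^{-4}+\Delta^{-6})$ queries and polynomial time suffice to find $\hat p_1,\dots,\hat p_L$ with $\max_j\|\hat p_j-p_j\|\le\tau\Delta/2$, after reordering, with probability at least $0.97$.*

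This is a routine use of three moments, proved in Appendix A.

### 2.3 Probing the Error

Let $\tau$ be a small constant, to be fixed in Lemma 5. Assume $\eta\le\tau$, and suppose that the errors $e_j=p_j-\hat p_j$ satisfy
$$\max_j\|e_j\|\le\epsilon,\qquad \gamma\le\epsilon\le\tau\Delta .$$
For small $\tau$, the $\hat p_j$ are $(\Delta,4K)$-spread. Translate so that $\sum_j\hat p_j=0$, and let $W$ be their span. Write $u=v+u^\perp$ with $v\in W$, where $\perp$ denotes projection onto $W^\perp$.

Set $\xi_j(v)=\langle v,\hat p_j\rangle/\Delta$. The map $\xi$ is a bijection from $W$ onto the vectors in $\mathbb R^L$ with sum zero, and its singular values lie in $[1/(4K),4K]$. Define $v_j\in W$ by
$$\xi_i(v_j)=\mathbb 1[i=j]-1/L.$$
Every $v\in W$ equals $\sum_j\xi_j(v)v_j$. Hence every $e\in\mathbb R^m$ satisfies
$$\|e\|\lesssim\|e^\perp\|+\max_j|\langle v_j,e\rangle|.\tag{4}$$

A *probe* consists of a set $I\subsetneq[L]$ with $|I|\le2$, a vector $\alpha\in\{0,\dots,L+2\}^L$ that vanishes outside $I$, and an integer $1\le q\le L$. Choose a list $j_1,\dots,j_q$ of indices outside $I$, with as many distinct entries as possible. Put $D=q+|I|$ and
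$$f_v(y)=\prod_{r=1}^q(y-\Delta\xi_{j_r})\prod_{i\in I}(y-\Delta\xi_i),\qquad F(y)=y^q\prod_{i\in I}(y-\alpha_i),$$
$$v_\alpha=\sum_j\alpha_jv_j,\qquad g=\sum_jF'(\alpha_j)\,e_j .$$
The probe uses only those queries for which $v$ falls in
$$G=\Big\{v\in W:\ \|v-v_\alpha\|\le\tau,\ \ \max_j|f_v(\Delta\xi_j)|\le\tau\Delta^D/R\Big\}.$$

Let $f^\sharp$ be obtained from a polynomial $f$ by replacing each $y^r$ with the Hermite polynomial $\mathrm{He}_r(y)$. Then $\mathbb Ef^\sharp(a+\zeta)=f(a)$. The probe's statistic is
$$S=L\Delta^{1-D}\Big(f_v^\sharp(y)-\frac1L\sum_jf_v(\Delta\xi_j)\Big).$$

**Lemma 2.** *Conditionally on the past and on any fixed $v\in G$,*
$$|\mathbb ES-\langle v_\alpha,g\rangle|\le C\tau\epsilon,\qquad\|\mathbb E[Su^\perp]-g^\perp\|\le C\tau\epsilon,\qquad\mathbb ES^4\le C\Delta^{4-4D},$$
*where $C$ does not depend on $\tau$.*

*Proof.* Given $u$ as well, the mean of $S$ is
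$$\Delta^{1-D}\sum_j(Lw_j-1)f_v(\Delta\xi_j)+\Delta^{1-D}\sum_jLw_j\big[f_v(\Delta\xi_j+\langle u,e_j\rangle)-f_v(\Delta\xi_j)\big].$$
By the definition of $G$, the first term has absolute value at most $L\eta\tau\Delta/R\le L\tau\gamma\le L\tau\epsilon$.

Expand the second term by Taylor's formula. The terms of order $r\ge2$ are $O(\Delta^{1-r}|\langle u,e_j\rangle|^r)$. Since $v$ is bounded and $u^\perp$ is Gaussian, their $L^2$ norm is $O(\epsilon^2/\Delta)=O(\tau\epsilon)$. In the linear terms we have
$$Lw_j=1+O(\tau),\qquad \Delta^{1-D}f_v'(\Delta\xi_j)=F'(\alpha_j)+O(\tau),\qquad \|v-v_\alpha\|\le\tau.$$
The middle estimate holds because its left side is a fixed polynomial in the differences $\xi_j-\xi_i=\alpha_j-\alpha_i+O(\tau)$. Therefore
$$\mathbb E[S\mid u]=\langle v_\alpha+u^\perp,g\rangle+Z,\qquad (\mathbb EZ^2)^{1/2}\le C\tau\epsilon .$$
Taking expectations gives the first claim. For the second, multiply by $\langle u^\perp,\omega\rangle$ for a unit vector $\omega$ and apply Cauchy–Schwarz. Finally, $\Delta\le1$, so $f_v^\sharp$ has bounded coefficients and $y$ has bounded moments. This gives the third claim. ∎

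We call $\langle v_\alpha,g\rangle$ the *scalar reading* of the probe and $g^\perp$ its *vector reading*. Suppose $\Pr(v\in G)\ge\pi$. Then these can be estimated to within $2C\tau\epsilon$, with probability $1-\delta$, using respectively
$$O\Big(\frac{\Delta^{2-2D}}{\pi\epsilon^2\delta}\Big)\quad\text{and}\quad O\Big(\frac{m\,\Delta^{2-2D}}{\pi\epsilon^2\delta}\Big)\quad\text{queries}.\tag{5}$$
To see this, average $S$ or $Su^\perp$ over the first $T$ queries with $v\in G$. The deviations from the conditional means are martingale differences, with second moments $O(\Delta^{2-2D})$ and $O(m\Delta^{2-2D})$. Chebyshev's inequality controls their average. It also shows that a batch of $\lceil2T/\pi\rceil$ queries contains fewer than $T$ usable ones with probability at most $2/T$.

To bound $\pi$ we need a volume estimate, which also drives the lower bound. For $1\le q\le M$ let
$$V_{q,M}(\theta)=\operatorname{vol}\{1\ge x_1\ge\dots\ge x_M\ge0:\ x_1\cdots x_q\le\theta\}.$$

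**Lemma 3.** *For $0<\theta\le1$ we have $V_{M,M}(\theta)\asymp\theta\log^{M-1}(e/\theta)$, and $V_{q,M}(\theta)\lesssim\theta^{M/q}$ if $q<M$.*

**Lemma 4.** *Let $M=L-1-|I|$. With constants depending on $\tau$,*
$$\Pr(v\in G)\gtrsim\begin{cases}R^{-M/q},&q<M,\\ R^{-1}\log^{M-1}(eR),&q=M,\\ 1,&q>M.\end{cases}$$

Both lemmas are proved in Appendix B. In particular, $\Pr(v\in G)\gtrsim\nu_q$ whenever $L\ge3$, $q\le L-1$ and $|I|\in\{1,2\}$.

### 2.4 Halving the Error

**Lemma 5.** *If $\tau$ is a sufficiently small constant, then $O\big((m+\Delta^{-2})\Phi/(\epsilon^2\delta)\big)$ queries reduce the error bound from $\epsilon$ to $\epsilon/2$, with probability at least $1-\delta$.*

*Proof.* Put $B_{ij}=\langle v_j,e_i\rangle$. We show that each $e_i^\perp$ and each $B_{ij}$ is a linear combination of a bounded number of readings, with coefficients depending only on $L$ and $q$. By (4) we then obtain every $e_i$ to within $O(\tau\epsilon)$, with a constant independent of $\tau$. We fix $\tau$ so that this is at most $\epsilon/2$, and add the estimate of $e_i$ to $\hat p_i$.

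Let $\mathcal A_i^q$ be the probe with $I=\{i\}$ and $\alpha_i=1$, so that $F(y)=y^q(y-1)$. It has
$$g=e_i\quad\text{if }q\ge2,\qquad g=e_i-\sum_{l\ne i}e_l\quad\text{if }q=1.$$

**Case 1 ($L\ge3$).** Let $q$ attain the minimum in $\Phi$. The vector readings of the $\mathcal A_i^q$ determine all $e_i^\perp$. For $q=1$ this uses the fact that the matrix $2I_L-\mathbf 1\mathbf 1^\top$ has eigenvalues $2$ and $2-L$, both nonzero.

For $i\ne j$, take the probe with $I=\{i,j\}$, $\alpha_i=1$ and $\alpha_j=\lambda$. Here $F(y)=y^q(y-1)(y-\lambda)$, and the scalar reading is
$$(1-\lambda)\big(B_{ii}+\lambda B_{ij}-\lambda^qB_{ji}-\lambda^{q+1}B_{jj}\big)+\mathbb 1[q=1]\,\lambda\sum_{l\ne i,j}(B_{li}+\lambda B_{lj}).$$
Its values at $\lambda=0,\dots,q+2$ determine this polynomial in $\lambda$. The constant coefficient is $B_{ii}$.

If $q\ge2$, the linear coefficient is $B_{ij}-B_{ii}$, which gives $B_{ij}$. If $q=1$, the linear coefficient is
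$$B_{ij}-2B_{ji}-\Big(B_{ii}-\sum_{l\ne i}B_{li}\Big).$$
The bracket is the scalar reading of $\mathcal A_i^1$. We therefore know $B_{ij}-2B_{ji}$, and by symmetry $B_{ji}-2B_{ij}$. These determine $B_{ij}$.

Vector readings were needed only for $D=q+1$, and scalar readings only for $D\le q+2$. By (5), the cost is
$$O\Big(\frac{m\Delta^{-2q}+\Delta^{-2q-2}}{\nu_q\,\epsilon^2\delta}\Big),$$
as claimed.

**Case 2 ($L=2$).** Every probe with $|I|=1$ now has $\pi\gtrsim1$. The scalar readings of $\mathcal A_1^2$ and $\mathcal A_2^2$ give $B_{11}$ and $B_{22}$. Since $v_2=-v_1$, they give all $B_{ij}$, at cost $O(\Delta^{-4}/(\epsilon^2\delta))$.

There are two ways to obtain the $e_i^\perp$, and we use the cheaper one.

- The vector readings of $\mathcal A_1^2$ and $\mathcal A_2^2$ cost $O(m\Delta^{-4}/(\epsilon^2\delta))$.
- The probe $\mathcal A_1^1$ gives $(e_1-e_2)^\perp$. The probe with $I=\emptyset$ and $q=1$ gives $(e_1+e_2)^\perp$, and it has $D=1$ and $\pi\gtrsim1/R$. Together they cost $O(m(\Delta^{-2}+R)/(\epsilon^2\delta))$.

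Since $\Delta^{-4}\le\Delta^{-2}\Phi$, the total is as claimed. ∎

### 2.5 Proof of Theorem 1 (Upper Bound)

Fix $\tau$ as in Lemma 5, and then $\eta_0\le\tau$ as in Lemma 1. Because $\Phi\gtrsim\Delta^{-2}$ and $\gamma\le\Delta$, the initialization costs $O((m+\Delta^{-2})\Phi/\gamma^2)$.

If $\gamma<\tau\Delta/2$, let $i^*$ be the largest integer with $2^{i^*}\gamma\le\tau\Delta$. For $i=i^*,\dots,1$, apply Lemma 5 with $\epsilon=2^i\gamma$ and $\delta=2^{-i}/20$. The batch sizes are fixed in advance, and their sum is
$$O\Big(\sum_{i\ge1}2^{-i}\,\frac{(m+\Delta^{-2})\Phi}{\gamma^2}\Big)=O\Big(\frac{(m+\Delta^{-2})\Phi}{\gamma^2}\Big).$$
We end with $\|\hat p_j-A\beta^j\|\le\gamma$ for every $j$, except with probability at most $0.01+0.03+0.05$.

Let $\hat\beta^j$ minimize $\|\beta\|_1$ subject to $\|A\beta-\hat p_j\|\le\gamma$. Since $\delta_{2k}\le0.4<\sqrt2-1$, the theorem of Candès [3] gives
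$$\|\hat\beta^j-\beta^j\|\le c\,\|\beta^j-\beta^j_{(k)}\|_1/\sqrt k+c'\gamma$$
with absolute constants $c,c'$. Running the procedure with $\gamma/c'$ in place of $\gamma$ gives (2), and changes the cost by a constant factor. ∎

### 2.6 Hiding a Perturbation in the Weights

We now take the oracle's side. For one query, let the reference means be $a\in\mathbb R^L$. Let the true means be $b_j=a_j+\chi_jt$, where $t\in\mathbb R$ and $\chi$ is a fixed sign pattern. The oracle wants to make
$$P_{a,t}=\sum_jw_j\,\mathcal N(b_j,1)\quad\text{resemble}\quad Q_a=\frac1L\sum_j\mathcal N(a_j,1).$$

**Lemma 6.** *For each pattern below there is an admissible rule $w=w(a,t)$ with the following property. For all $0<\gamma\le\Delta$ (here $\Delta$ may exceed $1$), all $t$, and $a\sim\mathcal N(0,\Delta^2I_L)$:*

*(a) If $\chi=(1,-1,0,\dots,0)$, then*
$$\mathbb E_a\,\mathrm{KL}(P_{a,t}\|Q_a)\lesssim\gamma^2(1+|t|/\gamma)^{3L}\sum_{q=1}^{L-1}\Delta^{2q}\nu_q .$$

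*(b) If $L=2$ and $\chi=(1,1)$, then*
$$\mathbb E_a\,\mathrm{KL}(P_{a,t}\|Q_a)\lesssim\gamma^2(1+|t|/\gamma)^{6}\,(\Delta^4+\gamma^2+1/R).$$

*Proof.* The $b_j$ are almost surely distinct. When they are not, use uniform weights.

Order the means as follows. Put $i_0=1$. For $s\ge1$, let $b_{i_s}$ be a mean farthest from $\{b_{i_0},\dots,b_{i_{s-1}}\}$, and let $r_s$ be its distance from that set. Then $r_1\ge\dots\ge r_{L-1}>0$. All $a_j$ and $b_j$ lie in an interval $\mathcal H$ of length $H=2r_1+2|t|$. Suprema below are over $\mathcal H$.

Define
$$\Lambda f=\frac1L\sum_j\big(f(b_j)-f(a_j)\big),\qquad\text{so that}\quad|\Lambda f|\le|t|\sup|f'|.$$
For $1\le q\le L-1$, let $J_q=\{i_0,\dots,i_q\}$. Let $\Pi_qf=\sum_{j\in J_q}f(b_j)\ell_j$ be the Lagrange interpolant of $f$ at these means. Define the *level-$q$ weights* by
$$w^{(q)}_j=\frac1L-\Lambda\ell_j\quad(j\in J_q),\qquad w^{(q)}_j=\frac1L\quad(j\notin J_q).$$
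They sum to one because $\Lambda1=0$, and
$$\sum_jw_j^{(q)}f(b_j)-\frac1L\sum_jf(a_j)=\Lambda(f-\Pi_qf).\tag{6}$$

**Claim 1.** *If $H\le1$ and the level-$q$ weights are admissible, then they give $\mathrm{KL}(P_{a,t}\|Q_a)\lesssim t^2H^{2q}$.*

The function $\psi=f-\Pi_qf$ has $q+1$ zeros in $\mathcal H$. By Rolle's theorem each of $\psi',\dots,\psi^{(q)}$ vanishes somewhere in $\mathcal H$. Hence $|\Lambda\psi|\le|t|H^q\sup|f^{(q+1)}|$.

Put the origin at $a_1$, and apply (6) to $f=\phi(y-\cdot)$, where $\phi$ is the standard normal density. The densities of $P_{a,t}$ and $Q_a$ then differ at $y$ by at most
$$C|t|H^q(1+|y|)^{L+1}e^{|y|}\phi(y).$$
The density of $Q_a$ is at least $\phi(y)/L$. Bounding KL by the chi-square divergence proves the claim.

**Claim 2.** *If $q\le L-2$ and the level-$(q+1)$ weights are not admissible, then*
$$\eta\,r_1\cdots r_{q+1}\le C|t|H^q.\tag{7}$$

Fix $j\in J_{q+1}$ and $1\le s\le q+1$. The points $b_{i_0},\dots,b_{i_s}$ are pairwise at least $r_s$ apart. So at least $s$ of them are at distance at least $r_s/2$ from $b_j$. Thus the $s$-th largest distance from $b_j$ to the other nodes is at least $r_s/2$, and
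$$\prod_{i\in J_{q+1}\setminus\{j\}}|b_j-b_i|\ge2^{-q-1}r_1\cdots r_{q+1}.$$
It follows that $\sup|\ell_j'|\lesssim H^q/(r_1\cdots r_{q+1})$. Inadmissibility means $|\Lambda\ell_j|>\eta/L$ for some $j$, which gives (7).

**Part (a).** Here $\Lambda$ annihilates linear functions, so the level-1 weights are uniform and hence admissible. If $H\le1$, use the highest admissible level. If $H>1$, use uniform weights, for which convexity gives $\mathrm{KL}\le t^2/2$. Let $\mathcal E_q$ be the event (7). In all cases,
$$\mathrm{KL}(P_{a,t}\|Q_a)\lesssim t^2\Big(H^{2(L-1)}+\sum_{q=1}^{L-2}H^{2q}\,\mathbb 1[\mathcal E_q]\Big).\tag{8}$$
We have $\mathbb EH^{2q}\lesssim\Delta^{2q}(1+|t|/\gamma)^{2q}$. This handles the first term, and all terms if $R=1$. So assume $R=\eta\Delta/\gamma>1$ and $q\le L-2$.

First consider the event $r_1\le4|t|$. It has probability $O((|t|/\Delta)^{L-1})$, and on it $H\le10|t|$. Since $(\gamma/\Delta)^{L-1}\le R^{-(L-1)}\le\nu_q$, its contribution to $\mathbb E[H^{2q}\mathbb 1[\mathcal E_q]]$ is
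$$O\big((|t|/\gamma)^{2q+L-1}\Delta^{2q}\nu_q\big).$$

Now suppose $r_1>4|t|$. Then $H\le3r_1$, and $\mathcal E_q$ implies
$$\prod_{s=2}^{q+1}\frac{r_s}{r_1}\le\frac{C|t|}{\eta r_1}.$$
The differences $(b_j-b_1)_{j\ge2}$ are jointly Gaussian, with means of size at most $2|t|$. Their density on this event is therefore $O(\Delta^{1-L}e^{-cr_1^2/\Delta^2})$.

Fix the order $i_1,\dots,i_{L-1}$, the nearest predecessor of each point, and the side on which that predecessor lies. There are boundedly many such choices. For each, the differences are a linear function of $(r_1,\dots,r_{L-1})$ with determinant $\pm1$. Substituting $r=r_1$ and $x_s=r_{s+1}/r_1$ bounds the contribution by a constant times
$$\Delta^{1-L}\int_0^\infty r^{2q+L-2}\,e^{-cr^2/\Delta^2}\,V_{q,L-2}\Big(\frac{C|t|}{\eta r}\Big)\,dr.\tag{9}$$

Lemma 3 gives $V_{q,L-2}(\lambda/R)\lesssim(1+\lambda)^{L-2}\nu_q$ for every $\lambda>0$. (For $\lambda>R$, use $V_{q,L-2}\le1\le R^{L-2}\nu_q$.) Take $\lambda=C|t|\Delta/(\gamma r)$. The factor $r^{L-2}$ absorbs the singularity at $r=0$, and (9) is
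$$O\big((1+|t|/\gamma)^{L-2}\Delta^{2q}\nu_q\big).$$
Inserting these bounds in (8) proves (a).

**Part (b).** Now the level-1 weights are admissible exactly when $2|t|\le\eta r_1$. Use them if this holds and $H\le1$. Otherwise use uniform weights.

For $\psi=f-\Pi_1f$, Taylor's formula gives
$$\Lambda\psi=\tfrac t2\big(\psi'(b_1)+\psi'(b_2)\big)+O(t^2\sup|f''|).$$
The integral of $\psi'$ from $b_1$ to $b_2$ is zero. The error bound for the trapezoid rule therefore gives $|\psi'(b_1)+\psi'(b_2)|\le r_1^2\sup|f'''|$. Arguing as in Claim 1, we obtain in all cases
$$\mathrm{KL}(P_{a,t}\|Q_a)\lesssim t^2H^4+t^4+t^2\,\mathbb 1[\eta r_1<2|t|].$$
Since $r_1=|a_1-a_2|$, the last event has probability $O((1+|t|/\gamma)/R)$. This proves (b). ∎

### 2.7 Proof of Theorem 1 (Lower Bound)

We use the following packing [4, Lemma 2]. For even $k'<n'/2$, there are $(n'/k')^{k'/4}$ unit $k'$-sparse vectors in $\mathbb R^{n'}$ with pairwise squared distances at least $1/2$.

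**Gaussian designs.** Take $k'=2\lfloor k/8\rfloor$. Place the packing on the last $n-L$ coordinates and scale it by $4\gamma$. Call the result $\mathcal P$. For $k_0$ large enough, $\log|\mathcal P|\gtrsim d$. For $h$ uniform on $\mathcal P$, set
$$\beta^j=\Delta\,\mathbf 1_j+\chi_jh,$$
where $\mathbf 1_j$ is the $j$-th standard basis vector.

These vectors are $k$-sparse and $(\Delta,2)$-spread. The tuples of two different $h$ are more than $2\gamma$ apart under every matching. So any output satisfying (2) identifies $h$.

On query $x$, the oracle uses the weights of Lemma 6 with $a_j=\Delta x_j$ and $t=\langle x,h\rangle$. The reference law $Q_a$ does not depend on $h$. With $N$ queries, Fano's inequality gives
$$0.9\log|\mathcal P|-\log2\le I(h;\text{samples}\mid\text{queries})\le\sum_{i=1}^N\mathbb E\,\mathrm{KL}\big(P_{a^{(i)},t^{(i)}}\,\|\,Q_{a^{(i)}}\big).\tag{10}$$
Each summand involves the law of only one query. Given its scale $s$, we have $a\sim\mathcal N(0,s^2\Delta^2I_L)$ and, independently, $t\sim\mathcal N(0,16s^2\gamma^2)$. Apply Lemma 6 with $(s\gamma,s\Delta)$ in place of $(\gamma,\Delta)$, which leaves $R$ unchanged. Then average over $t$ and $s$, using $\mathbb Es^{2L+2}\le\kappa$.

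Part (a) bounds each summand by $O(\gamma^2\sum_q\Delta^{2q}\nu_q)$. For $L\ge3$ this is $O(\gamma^2/\Phi)$, so $N\gtrsim d\,\Phi/\gamma^2$.

For $L=2$, part (a) gives $N\gtrsim d\Delta^{-2}/\gamma^2$. Since $\gamma^2\le\gamma/\Delta\le1/R$, part (b) gives $N\gtrsim d\min\{R,\Delta^{-4}\}/\gamma^2$. The larger of the two bounds is $\Omega(d\,\Phi/\gamma^2)$.

**General non-adaptive designs.** Work on the first $k$ coordinates. Take the scaled packing in $\mathbb R^k$, so that $\log|\mathcal P|\gtrsim k$. Let $\mu^1,\dots,\mu^L\sim\mathcal N(0,\Delta^2I_k/k)$ be independent, and let $U$ be an independent uniformly random orthogonal matrix. Reveal these to the decoder, and set
$$\beta^j=\mu^j+\chi_jUh.$$
For $k_0$ large, the singular values of $(\mu^1,\dots,\mu^L)$ lie in $[0.9\Delta,1.1\Delta]$ with probability at least $0.99$. On that event the vectors are $(\Delta,2)$-spread and (2) identifies $h$.

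Given a query $x$, put $s^2=\frac1k\sum_{i\le k}x_i^2$. Jensen's inequality gives $\mathbb Es^{2L+2}\le\kappa$. The values $a_j=\langle x,\mu^j\rangle$ are independent $\mathcal N(0,s^2\Delta^2)$ variables. The value $t=\langle x,Uh\rangle$ is independent of them, and $t/(s\gamma)$ has bounded moments.

The preceding argument now applies, with (10) conditioned on the revealed variables and $0.89$ in place of $0.9$. It gives $N\gtrsim k\,\Phi/\gamma^2$. ∎

## 3 Conclusion

The guarantee of [18] extends to any fixed number of well-spread vectors and to slightly biased oracles. Theorem 1 gives the exact order of the cost for Gaussian designs when $1/d\le\mathsf{SNR}\le1$. Under bias, that cost is governed by the rare queries on which several models nearly agree.

Three limitations remain. The algorithm needs the bias to be below a constant depending on $L$ and $K$. For $\mathsf{SNR}<1/d$, the additive term in the upper bound is not matched. The optimal noise exponent for affinely dependent vectors is also open.

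## A Proof of Lemma 1

We use three fresh batches. Each step fails with probability at most $0.01$.

**Step 1: centering.** Let $\bar p$ be the mean of the $p_j$. Collect $T=Cm/\Delta^2$ vectors $u$ as the rows of a matrix $X$. The sample vector is $X\bar p+\varrho+\zeta$. However the indices are chosen,
$$\|\varrho\|^2\le\sum_j\|X(p_j-\bar p)\|^2,$$
so $\mathbb E\|\varrho\|^2\lesssim T\Delta^2$. With probability $0.999$, the pseudoinverse satisfies $\|X^+\|\le2/\sqrt T$. For such $X$ we have $\mathbb E[\|X^+\zeta\|^2\mid X]\le4m/T$.

By Markov's inequality, least squares estimates $\bar p$ to within $O(\Delta)$. After translating by this estimate, $\|p_j\|\le C_1\Delta$ for all $j$, where $C_1$ depends only on $L$ and $K$.

**Step 2: a subspace.** Let $\hat\Sigma$ be the average of $(1-\sqrt e\cos y)(uu^\top-I_m)$ over $T$ queries. We have $\mathbb E\sqrt e\cos(a+\zeta)=\cos a$. Gaussian integration by parts then shows that, under uniform weights, each term has mean
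$$\Sigma=\frac1L\sum_je^{-\|p_j\|^2/2}\,p_jp_j^\top .$$
Since $0\le1-\cos a\le a^2/2$, bias changes each conditional mean by $O(\eta\Delta^2)$ in operator norm.

For a fixed unit vector $\omega$, the quadratic form of each term is at most $3(\langle u,\omega\rangle^2+1)$ in absolute value. It is therefore conditionally sub-exponential. Bernstein's inequality for martingales, with a union bound over a $1/4$-net of size $9^m$, gives for $T\ge m$
$$\|\hat\Sigma-\Sigma\|\lesssim\eta\Delta^2+\sqrt{m/T}.$$
For any constant $\theta>0$, this is at most $\theta\Delta^2$ once $\eta_0$ is small and $T=O(m/\Delta^4)$ is large enough.

Let $\mathcal V$ be spanned by the top $L$ eigenvectors of $\hat\Sigma$, and let $P$ be the projection onto it. The rank of $\Sigma$ is at most $L$, so $\omega^\top\Sigma\omega\le2\theta\Delta^2$ for every unit $\omega\perp\mathcal V$. Hence $\|p_j-Pp_j\|\lesssim\sqrt\theta\,\Delta$. Choose $\theta$ so that this distance is at most $\tau\Delta/4$ and the points $\tilde p_j=Pp_j/\Delta$ are $(1,4K)$-spread.

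**Step 3: three moments.** Identify $\mathcal V$ with $\mathbb R^L$, and let $\mathbf H_r$ be the Hermite tensor of order $r$. Integration by parts gives
$$\mathbb E\big[\langle u,p\rangle^r\,\mathbf H_r(Pu)\big]=r!\,(Pp)^{\otimes r}.$$
So for $r=1,2,3$, the average of $\mathrm{He}_r(y)\mathbf H_r(Pu)/(r!\Delta^r)$ over $T$ queries estimates $\frac1L\sum_j\tilde p_j^{\otimes r}$. The error from the bias is $O(\eta)$. The martingale part has mean square $O(\Delta^{-6}/T)$.

Let $\mathcal C$ be the compact set of $(1,4K)$-spread $L$-tuples in the ball of radius $C_1$ in $\mathbb R^L$. For a tuple in $\mathcal C$, the vectors $(1,\tilde p_j)$ are linearly independent, and the three moments determine $\sum_j(1,\tilde p_j)^{\otimes3}$. A sum of cubes of $L$ linearly independent vectors has a unique decomposition into $L$ rank-one terms [10, 16]. The moments therefore determine the tuple up to order.

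By compactness there is a constant $\theta'>0$ such that two tuples in $\mathcal C$ with moments within $\theta'$ are within $\tau/4$ of each other, after reordering. Fix a finite subset of $\mathcal C$ whose moments are $\theta'/4$-dense among those of $\mathcal C$. Its size is a constant.

For small $\eta_0$ and a large enough $T=O(\Delta^{-6})$, the estimated moments have error at most $\theta'/4$. The best-fitting tuple in the finite set is then within $\tau/4$ of $(\tilde p_j)$. Rescaling by $\Delta$ and undoing the translation gives total error at most $\tau\Delta/2$. ∎

## B Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** The negative logarithm of a product of $M$ independent uniform variables has a Gamma distribution. Hence
$$V_{M,M}(\theta)=\frac{\theta}{M!}\sum_{i=0}^{M-1}\frac{\log^i(1/\theta)}{i!},$$
which gives the first claim.

Let $q<M$. Integrating out $x_{q+1},\dots,x_M$ leaves a factor of at most $x_q^{M-q}$. Substitute $x_s=e^{-y_s}$. Then change variables linearly to $Y=\sum_{s\le q}y_s$ and $z_s=y_q-y_s$ for $s<q$. The integrand becomes a constant times
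$$e^{-MY/q}\exp\Big(-\frac{M-q}{q}\sum_{s<q}z_s\Big).$$
The domain lies in $\{Y\ge\log(1/\theta),\ z_s\ge0\}$, so the integral is $O(\theta^{M/q})$. ∎

**Proof of Lemma 4.** Choose $l\notin I$, outside the list $j_1,\dots,j_q$ if possible. Use the coordinates $x_j=\xi_j-\xi_l-\alpha_j$, $j\ne l$, on $W$. On a cube $|x_j|\le c\tau$ we have $\|v-v_\alpha\|\le\tau$, and the density of these coordinates is bounded below. For $j\in I$ we have $f_v(\Delta\xi_j)=0$. For $j\notin I$,
$$|f_v(\Delta\xi_j)|\lesssim\Delta^D\prod_{r=1}^q|\xi_j-\xi_{j_r}|.$$

- If $q>M$, every index outside $I$ is listed. All these products vanish, so the cube lies in $G$.
- If $q=M$, only $l$ is unlisted. It suffices that $\prod_r|x_{j_r}|\le c'/R$ for a small constant $c'$. By Lemma 3, this part of the cube has volume $\Omega(R^{-1}\log^{M-1}(eR))$.
- If $q<M$, it suffices that $|x_j|\le c'R^{-1/q}$ for the $M$ indices $j\notin I\cup\{l\}$. This part has volume $\Omega(R^{-M/q})$. ∎

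## C Discussion on Adaptive Queries and High SNR

**Adaptive queries.** The point $v_\alpha$ always lies in $G$, because $f_{v_\alpha}$ vanishes at every $\Delta\xi_j$. An adaptive algorithm can therefore run each probe with $u=v_\alpha+u^\perp$, which makes $\pi=1$ in (5). Use $q=1$ in Case 1 of Lemma 5, and the second option in Case 2. For every $\eta\le\eta_0$, this gives
$$O\Big(\frac{d+1/\mathsf{SNR}}{\mathsf{NF}^2\,\mathsf{SNR}}\Big)$$
queries in $O(\log(\Delta/\gamma))$ rounds. As long as the earlier stages have succeeded, these queries still satisfy $\mathbb E\langle x,\beta^i-\beta^j\rangle^2=O(\Delta^2)$. Adaptivity thus brings the exponent in Corollary 2 back to at most $4$.

**High SNR.** Let $\Delta>\sigma=1$. Initialize after adding artificial noise that raises the variance to $\Delta^2$. By Lemma 1 this costs $O(m)$ queries. Then use the probes of Lemma 5 with $q=L$. These have $\pi\gtrsim1$, and $f_v$ vanishes at every $\Delta\xi_j$. Hence
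$$f_v^\sharp(y)=\sum_{r\ge1}\frac{f_v^{(r)}(\Delta\xi_z)}{r!}\,\mathrm{He}_r\big(\langle u,e_z\rangle+\zeta\big).$$
Since $|f_v^{(r)}(\Delta\xi_z)|\lesssim\Delta^{D-r}$ and $1+\epsilon\le2\Delta$, we get $\mathbb ES^4\lesssim(1+\epsilon)^4$. The first two bounds of Lemma 2 did not use $\Delta\le1$. A stage therefore costs $O(m(1+\epsilon^{-2})/\delta)$.

There are $O(\log2\Delta)$ stages with $\epsilon\ge1$, and we give each $\delta=\Theta(1/\log2\Delta)$. The other stages are treated as in Section 2.5. The total is
$$O\big(d\,(\mathsf{NF}^{-2}+\log^2(2\,\mathsf{SNR}))\big).$$
With uniform weights, (10) and $\mathrm{KL}\le t^2/2$ give the lower bound $\Omega(d/\mathsf{NF}^2)$. The two bounds match when $\mathsf{NF}\le1/\log(2\,\mathsf{SNR})$.
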